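# ON STRONG APPROXIMATION AND ALMOST SURE EIGENVALUE GAPS IN A GENERALIZED SPIKED POPULATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized spiked population model, a few large eigenvalues (spikes) lie above noise variances which need not be equal. The number of spikes can be read from the gaps between sample eigenvalues, and we ask which thresholds make only finitely many errors as the data table grows. We consider the corners of one array of real i.i.d. variables with all moments finite. The dimension $p$ is comparable to the sample size $n$, and the noise variances form a fixed sequence with a regular upper spectral edge. We construct one Gaussian array whose largest noise eigenvalues match the original ones below the Tracy–Widom scale, almost surely and for all such $(p,n)$ at once. We then prove a law of fractional logarithm. In Tracy–Widom units, the upper envelope of the first noise gap is $(\frac12\log n)^{2/3}$ along a nondecreasing sequence of dimensions, and $(\log n)^{2/3}$ when $p/n$ ranges over an interval. For simple spikes separated from the noise, these envelopes are the critical thresholds for strong consistency of the gap estimator, and they can be estimated from the data.

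## 1. Introduction

A spiked population model describes observations whose covariance matrix has a few large eigenvalues above a background of noise. It underlies factor analysis in econometrics and source detection in array processing. In the generalized model of Bai and Yao [2], the noise eigenvalues may differ from one another, as happens when sensors are not identically calibrated.

The first task in such a model is to count the spikes. When observations and variables keep arriving, the count is repeated, and one wants it to be eventually always right. This is strong consistency. It depends on the joint behaviour of the sample eigenvalues at all sizes.

Several methods use the Tracy–Widom scale of the largest noise eigenvalues, among them those of Kritchman and Nadler [14] and Onatski [16]. Passemier and Yao [18, 19] stop at the first gap below a threshold $d_n$. For equal noise variances, the preprint [18] states strong consistency whenever $d_n\to0$ and $n^{2/3}d_n\to\infty$, but its proof gives convergence in probability. It also conjectures a law of the iterated logarithm for the noise eigenvalues, chooses $d_n$ accordingly, and leaves the generalized model open.

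In this paper we determine the almost sure behaviour in the generalized model. Throughout, the entries are real and i.i.d. with all moments finite, the data matrices are nested, and $p$ is comparable to $n$. The noise covariance is diagonal in the coordinates of the independent entries and has a regular upper edge. There are three results.

- Theorem 3.1 is a strong invariance principle in the two parameters $(p,n)$. One Gaussian array reproduces the largest noise eigenvalues of all the sample covariance matrices up to $O(n^{-2/3-1/200})$.
- Theorem 4.1 gives the exact upper and lower envelopes of the largest noise eigenvalue, and the upper envelope of the first noise gap. They involve fractional powers of $\log n$, so the conjectured iterated logarithm law is false.
- Theorem 5.1 identifies the critical threshold for strong consistency when the spikes are simple and separated from the noise. It also gives a strongly consistent rule which uses no knowledge of the noise variances.

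Laws of fractional logarithm were discovered by Paquette and Zeitouni [17]. The closest results are those of Bao, Cipolloni, Erdős, Henheik and Kolupaiev [3], Bao and Xu [4], and Yang [21]. They concern one-parameter sequences of Wigner, Gaussian corner, or complex white covariance matrices.

Section 2 introduces the model and recalls the local law. Sections 3 and 4 treat the noise eigenvalues, and Section 5 adds the spikes. Section 6 compares the results and methods with earlier work, and Section 7 lists what is not covered.

## 2. Generalized Spiked Population Model

Let $(y_{ik})$, $i>-q_0$, $k\ge1$, be an infinite array. With $p$ noise variables, the $k$-th observation is
$$\mathsf x_k=EV^{1/2}(y_{ik})_{-q_0<i\le p},\qquad V=\operatorname{diag}(\Sigma_{q_0},\sigma_1,\dots,\sigma_p).$$
Here $E$ is orthogonal, $\Sigma_{q_0}$ is a fixed positive definite matrix with eigenvalues $\alpha_1\ge\dots\ge\alpha_{q_0}$, and $(\sigma_i)$ is a fixed sequence of noise variances. The model of [18] is the case of constant $\sigma_i$.

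Put $\mathsf S_{p,n}=n^{-1}\sum_{k\le n}\mathsf x_k\mathsf x_k^T$. It is convenient not to normalize, so we write $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ for the eigenvalues of $n\mathsf S_{p,n}$. The *noise eigenvalues* $\lambda_1(p,n)\ge\dots\ge\lambda_n(p,n)$ are those of
$$W_{p,n}=X_{p,n}^TX_{p,n},\qquad X_{p,n}=(\sqrt{\sigma_i}\,y_{ik})_{1\le i\le p,\ 1\le k\le n}.$$

**Assumption 2.1.** The $y_{ik}$ are real and i.i.d., with mean $0$, variance $1$ and finite moments of all orders.

The function
$$\psi_{p,n}(u)=\frac nu+\sum_{i\le p}\frac{\sigma_i}{1-\sigma_iu},\qquad 0<u<1/\max_{i\le p}\sigma_i,$$
is strictly convex. Let $\xi=\xi_{p,n}$ be its minimizer, and put
$$b=\psi(\xi),\qquad \beta=\big(\psi''(\xi)/2\big)^{1/3},\qquad w_i=\frac{\sigma_i}{1-\sigma_i\xi}.$$
Then $b$ is the upper edge of the noise spectrum and $\beta$ is its Tracy–Widom scale. For $\sigma_i\equiv1$ we have $b=(\sqrt p+\sqrt n)^2$ and $\beta=(\sqrt p+\sqrt n)(p^{-1/2}+n^{-1/2})^{1/3}$.

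Fix $0<c_1<c_2$ and let $\mathcal S=\{(p,n):c_1\le p/n\le c_2\}$. We impose the edge condition of El Karoui [10].

**Assumption 2.2.** We have $0<\inf\sigma_i\le\sup\sigma_i<\infty$. For some $c_0>0$ and all large $n$, $\ \xi_{p,n}\max_{i\le p}\sigma_i\le1-c_0$ whenever $c_1/2\le p/n\le2c_2$.

For bounded variances staying away from $0$, this holds for instance if the largest one is attained on a set of indices of positive lower density.

Below, $N$ is a large parameter with $p\asymp n\asymp N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $A\prec B$ if $|A|\le N^\varepsilon B$ w.o.p. for every $\varepsilon>0$. These bounds are uniform in all indices, so union bounds and the Borel–Cantelli lemma apply. If $B\ge N^{-C}$ is deterministic and the moments of $A$ are polynomially bounded, the same bound holds in every $L^q$.

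By Assumption 2.2, $\xi\asymp1$ and $\beta^3\asymp N$. The derivatives of $\psi$ are $O(N)$ on a fixed complex neighbourhood of $\xi$. Adding a row or a column therefore changes $\xi$ by $O(1/N)$ and $\beta^3$ by $O(1)$, and
$$b_{p+1,n}-b_{p,n}=w_{p+1}+O(1/N),\qquad b_{p,n}-b_{p,n-1}=1/\xi+O(1/N).\tag{2.1}$$

Let $s(z)=\operatorname{Tr}(W-z)^{-1}$. Its deterministic equivalent $M(z)$ solves $z=\psi(-M)$ and is the Stieltjes transform of a measure of mass $n$. Let $\gamma_a$ be the point above which this measure has mass $a$. Inverting $\psi$ near $\xi$ gives, for $|z-b|\le cN$ and $a\le cN$,
$$M(z)=-\xi+\beta^{-3/2}\sqrt{z-b}+O\Big(\frac{|z-b|}N\Big),\qquad b-\gamma_a=\beta\Big(\frac{3\pi a}2\Big)^{2/3}\Big(1+O\big((a/N)^{1/3}\big)\Big).\tag{2.2}$$

We use the following results of Knowles and Yin [13, Section 3], at a regular edge and outside the spectrum, written in our normalization. They allow independent standardized entries with different laws and uniformly bounded moments. Put
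$$H=N^{-1/2}\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad R(z)=\big(H-\sqrt{z/N}\big)^{-1}.$$

**Proposition 2.3.** *There is $c>0$ such that the following hold for fixed $C,\varepsilon>0$, simultaneously for $\operatorname{Re}z\ge b-cN$, $|z|\le CN$ and $\operatorname{Im}z\ge N^\varepsilon$.*

1. *$s(z)-M(z)\prec1/\operatorname{Im}z$.*
2. *If $|z-b|\le cN$, every entry of $R(z)-\Pi(z)$ is $\prec(\operatorname{Im}M/\operatorname{Im}z)^{1/2}+1/\operatorname{Im}z$. The matrix $\Pi$ is diagonal, with entry $-\sqrt{N/z}/(1+\sigma_iM)$ at row $i$ of $X$ and $\sqrt{Nz}\,M/n$ at each column of $X$.*
3. *$\lambda_a-\gamma_a\prec(N/a)^{1/3}$ for $a\le cN$.*

We also use the standard bounds
$$y^TBy-\operatorname{Tr}B\prec\|B\|_{HS},\qquad y^TBy'\prec\|B\|_{HS},\tag{2.3}$$
where $y,y'$ are distinct rows of the array, independent of $B$ (see [1]).

## 3. Case of Pure Noise: Strong Approximation

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the array $Y=(y_{ik})_{i,k\ge1}$ can be coupled with an array $G$ of i.i.d. standard Gaussian variables so that the following holds. If $\tilde\lambda_j(p,n)$ are the noise eigenvalues built from $G$ with the same $(\sigma_i)$, then almost surely*
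$$\max_{p:\,(p,n)\in\mathcal S}\ \max_{j\le n^{1/200}}\big|\lambda_j(p,n)-\tilde\lambda_j(p,n)\big|=O\big(n^{1/3-1/200}\big).$$

The proof needs three lemmas. Fix $0<\omega\le1/200$. For $N$ a power of $2$ and $N\le n<2N$, put
$$\ell=N^{1/3-\omega},\qquad\eta=N^{1/3-2\omega},\qquad h=\lfloor N^{2/3-5\omega}\rfloor,\qquad\mathcal X=\ell\mathbb Z\cap[-N^{1/3+\omega},N^{1/3+\omega}].$$
For $x\in\mathcal X$, define the smoothed counting function
$$\Phi_{p,n}(x)=\frac1\pi\Big(\sum_{a\le n}\arg(b+x+i\eta-\lambda_a)-\eta\xi\Big).$$
At $z=b+x+i\eta$, Proposition 2.3 and (2.2) give
$$s(z)+\xi\prec\eta^{-1},\qquad\sum_a|\lambda_a-z|^{-2}=\operatorname{Im}s(z)/\eta\prec\eta^{-2}.\tag{3.1}$$

### 3.1. Reduction to a grid

**Lemma 3.2.** *Let $\mathcal N(x)=\#\{a:\lambda_a>b+x\}$. W.o.p., for all $x\in\mathcal X$,*
$$\mathcal N(x+\ell)-\tfrac18\le\Phi(x)\le\mathcal N(x-\ell)+\tfrac18 .$$
*Consequently, outside an event of negligible probability, two such functions which differ by at most $1/2$ on $\mathcal X$ have values of $\lambda_j-b$ within $3\ell$ of each other, for all $j\le(2N)^\omega$.*

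*Proof.* Put $t_a=b+x-\lambda_a$. If $|t_a|\ge\ell$, then
$$\arg(t_a+i\eta)=\pi\mathbf 1_{t_a<0}+\frac{\eta t_a}{t_a^2+\ell^2}+O\Big(\frac{\eta\ell}{t_a^2+\ell^2}\Big).$$
If $|t_a|<\ell$, the same formula holds with $\pi\mathbf 1_{t_a<0}$ replaced by a number in $[0,\pi]$. The last two terms sum to $-\eta\operatorname{Re}s+O(\eta\operatorname{Im}s)$, evaluated at $b+x+i\ell$. This equals $\eta\xi+O_\prec(\eta/\ell)$, which proves the first claim.

For two functions as in the statement, integrality gives $\mathcal N(x+\ell)\le\mathcal N'(x-\ell)$. By Proposition 2.3(3), $\lambda_j-b$ lies well inside the range of $\mathcal X$. Take the largest $x\in\mathcal X$ with $x+\ell<\lambda_j-b$. Then $\lambda'_j-b'>x-\ell\ge\lambda_j-b-3\ell$. Exchange the roles to conclude. ∎

**Lemma 3.3.** *Let $(p,n),(p',n')\in\mathcal S$, with $N\le n,n'<2N$ and $|p-p'|,|n-n'|\le h$. W.o.p., for all $j\le(2N)^\omega$,*
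$$\big|(\lambda_j-b)(p,n)-(\lambda_j-b)(p',n')\big|\le3\ell .$$

*Proof.* Fix $x\in\mathcal X$. We follow $\sum_a\arg(z-\lambda_a)$, with $z=b+x+i\eta$, first changing $p$ and then $n$. By (3.1), moving $z$ by a bounded real amount $\Delta$ changes this sum by $-\Delta\operatorname{Im}s+O_\prec(\eta^{-2})$.

*Case of an added row $y$.* At fixed $z$, the determinant lemma and interlacing show that the sum increases by
$$\arg\big(\sigma_{p+1}^{-1}+s+A\big),\qquad A=y^T(W-z)^{-1}y-s .$$
By (2.3) and (3.1), $A\prec\eta^{-1}$. Since $\sigma_{p+1}^{-1}-\xi=1/w_{p+1}$ is bounded below, the increase is $w_{p+1}\operatorname{Im}(s+A)+O_\prec(\eta^{-2})$. By (2.1), the term in $s$ cancels the effect of moving $b$. What remains is the martingale difference $w_{p+1}\operatorname{Im}A$, plus $O_\prec(\eta^{-2})$.

*Case of a deleted column.* Put $Q=n[(W_{p,n}-z)^{-1}]_{nn}$. Proposition 2.3(2) gives $Q+\xi\prec\eta^{-1}$. By Cramer's rule and interlacing, deleting column $n$ changes the sum by
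$$\arg(-Q)=-\xi^{-1}\operatorname{Im}Q+O_\prec(\eta^{-2}).$$
Moving $b$ contributes $\xi^{-1}\operatorname{Im}s+O_\prec(\eta^{-2})$, by (2.1). Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ columns. Then $Q-s$ is $\mathcal E_{n-1}$-measurable, and exchangeability gives $\mathbb E[Q-s\mid\mathcal E_n]=0$. So the remaining term is a reverse martingale difference of size $O_\prec(\eta^{-1})$.

*Conclusion.* By Burkholder's inequality, the total change is $\prec\sqrt h/\eta+h/\eta^2=O(N^{-\omega/2})$. The term $\eta\xi$ changes by $O(\eta h/N)=o(1)$. Lemma 3.2 now applies. ∎

### 3.2. Construction of the coupling

**Lemma 3.4.** *Take an array of independent entries, each Gaussian or distributed as $y_{11}$. Multiply at most two of its entries by fixed numbers in $[0,1]$. At the resulting array, any derivative $\partial$ of order $1\le r\le6$ in the matrix entries satisfies*
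$$\|\partial\Phi_{p,n}(x)\|_{L^q}\le C_{q,\varepsilon}N^{\varepsilon-r/2}\eta^{-1}.$$

*Proof.* Up to an additive constant, $\pi\Phi$ equals $\operatorname{Im}\log\det(H-\sqrt{z/N})$. Hence $\partial\Phi$ is $N^{-r/2}$ times the imaginary part of a polynomial in the entries of $R$, with bounded real coefficients and a bounded number of terms.

Before the modification, Proposition 2.3(2) and (2.2) show that $R$ is entrywise within $O_\prec(\eta^{-1})$ of a bounded *real* matrix. The modification changes at most four entries of $H$, each by $O_\prec(N^{-1/2})$. By the resolvent identity it changes the entries of $R$ by $O_\prec(N^{-1/2})$. Thus the imaginary part of the polynomial is $\prec\eta^{-1}$. The deterministic bound $\|R\|\le N$ gives the moments. ∎

*Proof of Theorem 3.1.* Take $\omega=1/200$. For each large dyadic $N$, cut $\{(p,n)\in\mathcal S:N\le n<2N\}$ into cells of side $h$, and choose one point in each cell. Let $\mathbf a$ run over the triples $(p,n,x)$ formed by a chosen point and $x\in\mathcal X$, and let $N_{\mathbf a}$ be the corresponding scale. There are $O(N^{2/3+12\omega})$ triples of scale $N$. Put
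$$\phi_{\mathbf a}=N_{\mathbf a}^\omega\,\Phi_{p,n}(x).$$
We shall construct a coupling such that
$$\mathbb E\sup_{\mathbf a}|\phi_{\mathbf a}(Y)-\phi_{\mathbf a}(G)|<\infty .\tag{3.2}$$
This suffices. Almost surely, the two functions $\Phi$ then differ by at most $1/2$ at all large scales. Lemma 3.2 compares the eigenvalues at the chosen points, and Lemma 3.3, applied to both arrays, extends the comparison to $\mathcal S$.

*Smoothing.* First keep only the scales below some $N_1$. No constant below depends on $N_1$. Let $Z_{\mathbf a}$ be independent centered Gaussian variables with standard deviations $N_{\mathbf a}^{-\omega}$, so that $\mathbb E\|Z\|_\infty\le C$. Let $f$ be $1$-Lipschitz for the supremum norm, and put
$$\bar f(v)=\mathbb Ef(v+Z),\qquad F=\bar f\circ\phi,\qquad\|v\|_*^2=\sum_{\mathbf a}N_{\mathbf a}^{2\omega}v_{\mathbf a}^2 .$$
Place one derivative on $f$ and the others on the Gaussian density. This gives
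$$|D^r\bar f[v_1,\dots,v_r]|\le C_r\|v_1\|_\infty\|v_2\|_*\cdots\|v_r\|_* .\tag{3.3}$$

For a position $e=(i,k)$, write $|e|=\max(i,k)$. The coordinate $\phi_{\mathbf a}$ depends on this entry only if $N_{\mathbf a}\ge c|e|$. Let $\partial$ have order $r$, and let $m$ be the largest $|e|$ among the positions it involves. Sum Lemma 3.4 over the scales $N\ge cm$. With $\varrho=\frac12-11\omega$, we get
$$\big\|\,\|\partial\phi\|_*\big\|_{L^q}\le Cm^{-r\varrho},\qquad\big\|\,\|\partial\phi\|_\infty\big\|_{L^q}\le Cm^{-1/3-r\varrho}.$$
Indeed, scale $N$ contributes at most $N^{10\omega+\varepsilon-r/2}$ to the first norm. It contributes at most $N^{-1/3+3\omega+\varepsilon-r/2}$ to the second, as one sees by bounding the maximum through a high moment.

Apply the chain rule, (3.3) and Hölder's inequality, giving the supremum norm to a factor which involves $e$. At the arrays of Lemma 3.4 we obtain
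$$\|\partial_e^4F\|_{L^2}\le C|e|^{-1/3-4\varrho},\qquad\|\partial_e^3\partial_{e'}^3F\|_{L^2}\le C|e|^{-1/3-3\varrho}|e'|^{-3\varrho}.\tag{3.4}$$

*Replacement.* Replace the entries of $Y$ by those of $G$, one at a time. By Taylor's formula with integral remainder, the replacement at $e=(i,k)$ changes $\mathbb EF$ by
$$\pm\tfrac16\,\mathbb Ey_{11}^3\cdot\mathbb E\,\partial_e^3F(Y^0)+O\big(|e|^{-1/3-4\varrho}\big),$$
where $Y^0$ is the current array with entry $e$ set to zero.

Changing the sign of column $k$ preserves every spectrum. So $F$ is even under this change, and $\partial_e^3F$ is odd. If all other entries of column $k$ were Gaussian, the expectation of $\partial_e^3F$ would therefore vanish. We make them Gaussian by a second replacement, expanded only to third order. By (3.4),
$$|\mathbb E\,\partial_e^3F(Y^0)|\le C|e|^{-1/3-3\varrho}\sum_{i'\ge1}\max(i',k)^{-3\varrho}\le C|e|^{-1/3-3\varrho}k^{1-3\varrho}.$$
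Grouping the positions according to $m=|e|$, we find
$$|\mathbb EF(Y)-\mathbb EF(G)|\le C\sum_{m\ge1}\big(m^{-4/3+44\omega}+m^{-4/3+66\omega}\big)<\infty ,$$
because $66\omega<1/3$.

*Conclusion.* Removing $Z$ costs at most $2\mathbb E\|Z\|_\infty$. Kantorovich–Rubinstein duality gives a coupling of $\phi(Y)$ and $\phi(G)$ with expected supremum distance at most $C$. Conditional distributions lift it to a coupling of the arrays. These couplings have fixed marginals, so they are tight as $N_1\to\infty$. Each $\phi_{\mathbf a}$ is bounded and continuous, so any weak limit satisfies (3.2) by monotone convergence. ∎

## 4. Case of Pure Noise: Law of Fractional Logarithm

We consider two kinds of index set $\mathcal I$:

- a *path* $\{(p_n,n)\}$, where $p_n$ is deterministic and nondecreasing and $(p_n,n)\in\mathcal S$ for large $n$, in which case we put $\theta=1$;
- the *sector* $\mathcal S$, in which case we put $\theta=2$.

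Limits are taken over $(p,n)\in\mathcal I$ as $n\to\infty$. Write $\chi_j=(\lambda_j-b)/\beta$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, almost surely,*
$$\limsup\frac{\chi_1}{(\log n)^{2/3}}=\limsup\frac{\chi_1-\chi_2}{(\log n)^{2/3}}=\Big(\frac\theta2\Big)^{2/3},\qquad\liminf\frac{\chi_1}{(\log n)^{1/3}}=-2\theta^{1/3}.$$

By Theorem 3.1, we may take the array Gaussian in the rest of this section. Let $T=T_{p,n}$ be any one of
$$\frac{\chi_1}{(\log n)^{2/3}},\qquad\frac{\chi_1-\chi_2}{(\log n)^{2/3}},\qquad\frac{-\chi_1}{(\log n)^{1/3}}.$$
Put $I(x)=\frac23x^{3/2}$ in the first two cases and $I(x)=x^3/24$ in the third. We must prove that $\limsup T=I^{-1}(\theta/3)$.

### 4.1. Tails in the white case

For $\mathsf b\in\{1,2,4\}$, let $\mathcal L_{\mathsf b}(k,m)$ be the law of $k$ positive points with density proportional to
$$\prod_{i<j}|x_i-x_j|^{\mathsf b}\prod_ix_i^{\mathsf b(m-k+1)/2-1}e^{-\mathsf bx_i/2}.$$
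The nonzero spectrum of a real white $k\times m$ model, with $k\le m$, has law $\mathcal L_1(k,m)$. We standardize the points with the white values of $b$ and $\beta$.

We need two known results. The first is due to Baslingker, Basu, Bhattacharjee and Krishnapur [5, Theorems 1.1 and 1.3–1.5].

**Proposition 4.2.** *Let $k\le m\le Ck$, and let $t\to\infty$ with $t\le\log k$. Under $\mathcal L_{\mathsf b}(k,m)$,*
$$\mathbb P(\chi_1<-t)=e^{-(\mathsf b/24+o(1))t^3},\qquad\mathbb P(\chi_1>t)\ge e^{-(2\mathsf b/3+o(1))t^{3/2}}.$$
*For $\mathsf b=2$ the second estimate is an equality.*

The second is due to Forrester and Rains [12]. Points are numbered in decreasing order.

**Proposition 4.3.** *The even-numbered points of the union of independent samples of $\mathcal L_1(k,m)$ and $\mathcal L_1(k+1,m+1)$ have law $\mathcal L_2(k,m)$. For odd $k$, the even-numbered points of $\mathcal L_1(k,m)$, divided by $2$, have law $\mathcal L_4(\frac{k-1}2,\frac{m-1}2)$.*

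**Lemma 4.4.** *For real white Gaussian data with $p\asymp n\asymp N$ and fixed $x>0$, we have $\mathbb P(T>x)=N^{-I(x)+o(1)}$.*

*Proof.* The third statistic is covered by Proposition 4.2. Put $L=(\log n)^{2/3}$ and take $x>y>0$. Let $A$ be either $\{\chi_1>xL\}$ or $\{\chi_1>xL,\chi_2>yL\}$, viewed as a condition on the unstandardized points.

By interlacing, $A$ is at least as likely under $\mathcal L_1(k+1,m+1)$ as under $\mathcal L_1(k,m)$. If it holds for both samples in Proposition 4.3, it holds for the even-numbered points of their union. Hence $\mathbb P_1(A)^2\le\mathbb P_2(A)$, where the subscript is $\mathsf b$. With Proposition 4.2, this proves the lemma for the first statistic.

The law $\mathcal L_2$ is determinantal with a Hermitian kernel. Its two-point intensity is thus at most the product of the one-point intensities. The number $\mathcal N$ of its points in a half-line is a sum of independent Bernoulli variables, so $\mathbb E\mathcal N\le-\log\mathbb P(\mathcal N=0)$. It follows that
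$$\mathbb P_1(\chi_1>xL,\ \chi_2>yL)\le N^{-I(x)-I(y)+o(1)}.$$
Also $\chi_2\ge-yL$ w.o.p. For odd $k$ this follows from Proposition 4.3 and the left tail for $\mathsf b=4$. For even $k$, first reduce $k$ by one and use interlacing.

For small $y$, these estimates give
$$N^{-I(x+y)+o(1)}\le\mathbb P_1(\chi_1-\chi_2>xL)\le N^{-I(x-y)+o(1)}.$$
Let $y\to0$. ∎

### 4.2. Loss of memory

Let $\nu$ be a decreasing vector and $g$ a vector of the same length. For $\mathsf c>0$, let $\mathcal U_{\mathsf c}(\nu,g)$ be the spectrum of $\operatorname{diag}(\nu)+\mathsf c^{-1}gg^T$. Let $\mathcal U_0(\nu,g)$ be the spectrum of the compression of $\operatorname{diag}(\nu)$ to $g^\perp$. When the leading entries of $\nu$ are distinct and $g$ has no zero coordinate, the leading entries of $\mathcal U_{\mathsf c}(\nu,g)$ are the largest zeros of
$$\mathsf c+\sum_a\frac{g_a^2}{\nu_a-z}.$$
Fix $0<\kappa\le1/100$ and put $\tau=\lfloor N^{2/3+\kappa}\rfloor$.

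**Lemma 4.5.** *For $0\le t<\tau$, let*
$$\lambda(t+1)=\mathcal U_{\mathsf c_t}(\lambda(t),g(t)),\qquad\mu(t+1)=\mathcal U_{\mathsf c_t}(\mu(t),g(t)),$$
*where the $g(t)$ are independent standard Gaussian vectors, independent of the initial values. Suppose that each $\lambda(t)$ and each $\mu(t)$ is distributed as a Gaussian noise spectrum, possibly shifted by a constant, to which Proposition 2.3 applies. Suppose that their edge parameters satisfy, at every time,*
$$|b-\tilde b|\le N^{1/6},\qquad|\xi-\tilde\xi|\le N^{-1/2},\qquad|\beta/\tilde\beta-1|\le N^{-1/4}.\tag{4.1}$$
*Suppose finally that the $\mathsf c_t$ are deterministic, with $\mathsf c_t=0$ or $\xi_t+c\le\mathsf c_t\le C$. Then w.o.p.*
$$|\lambda_j(\tau)-\mu_j(\tau)|\le N^{1/3-\kappa/4},\qquad j=1,2 .$$

*Proof.* Put $K=\lfloor N^\kappa\rfloor$, $K_1=\lfloor N^{1/4}\rfloor$ and $u=\lambda-\mu$. We study one step and omit $t$.

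By Proposition 2.3(3), (2.2) and (4.1), we have $u_a\prec(N/a)^{1/3}$ for $a\le K_1$. For $N^{1/3+\kappa/2}\le y\le N^{3/8}$, comparison with an integral then gives
$$\sum_{a\le K_1}\frac{|u_a|}{|\gamma_a-b-iy|^2}\prec\frac1y .\tag{4.2}$$
For these $y$ and $a$, replacing $\gamma_a$ by any point between $\lambda_a$ and $\mu_a$ changes the denominator by a bounded factor, w.o.p.

*The distant eigenvalues.* Let $R_\lambda(z)=\sum_{a>K_1}g_a^2/(\lambda_a-z)$, and define $R_\mu$ in the same way. On the disc $|z-b|\le N^{3/8}$ we have $\sum_{a>K_1}|\lambda_a-z|^{-2}\prec N^{-3/4}$. Put $z_*=b+iN^{3/8}$. By (2.3) at $z_*$ and a derivative bound, uniformly on the disc,
$$R_\lambda(z)=\sum_{a>K_1}(\lambda_a-z_*)^{-1}+O_\prec(N^{-3/8}).$$
The same holds for $\mu$. The two full traces at $z_*$ differ by $O_\prec(N^{-3/8})$, by Proposition 2.3(1), (2.2) and (4.1). So do their first $K_1$ terms, by (4.2). Therefore
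$$\sup_{|z-b|\le N^{3/8}}|R_\lambda(z)-R_\mu(z)|\prec N^{-3/8}.\tag{4.3}$$

*Interpolation.* For $r\in[0,1]$, put $\nu_a=\mu_a+ru_a$ and
$$F_r(z)=\mathsf c+\sum_{a\le K_1}\frac{g_a^2}{\nu_a-z}+rR_\lambda(z)+(1-r)R_\mu(z).$$
Let $x_1>x_2>\cdots$ be its zeros and put $\rho_j=1/F_r'(x_j)>0$. For $j\le K$, the zero $x_j$ moves from $\mu_j(t+1)$ to $\lambda_j(t+1)$ as $r$ goes from $0$ to $1$. Implicit differentiation gives
$$\frac{dx_j}{dr}=\sum_{a\le K_1}P_{ja}u_a-\rho_j(R_\lambda-R_\mu)(x_j),\qquad P_{ja}=\frac{\rho_jg_a^2}{(x_j-\nu_a)^2}.\tag{4.4}$$
The formula for $F_r'$ shows that $\sum_{a\le K_1}P_{ja}\le1$. We also have the partial fraction expansion
$$-\frac1{F_r(z)}=Az+A'+\sum_j\frac{\rho_j}{x_j-z},\tag{4.5}$$
where $A'$ is real, $A=0$ if $\mathsf c>0$, and $A=|g|^{-2}$ if $\mathsf c=0$. Differentiating (4.5) at $z=\nu_a$ shows that $\sum_jP_{ja}\le1$ for $a\le K$.

*Loss of mass.* Put $y_1=N^{1/3+3\kappa/4}$ and $y_2=N^{1/3+\kappa}$. For $y\in\{y_1,y_2\}$, estimates (2.3), (4.2), (4.3) and the local law give, uniformly in $r$,
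$$F_r(b+iy)=\mathsf c+M(b+iy)+O_\prec\big(y^{-1}+(Ny)^{-1/4}+N^{-3/8}\big).$$
The error is smaller than $\operatorname{Im}M\asymp(y/N)^{1/2}$ by a power of $N$. Hence, w.o.p.,
$$F_r(b+iy)=\mathsf c-\xi+o(1),\qquad\operatorname{Im}\big(-1/F_r(b+iy)\big)\asymp(y/N)^{1/2}.\tag{4.6}$$

All poles lie below $b+y_1/2$, so $|F_r(b+y_1)-F_r(b+iy_1)|\le C\operatorname{Im}F_r(b+iy_1)=o(1)$. If $\mathsf c>0$, this gives $F_r(b+y_1)>0$ and thus $x_1<b+y_1$. By interlacing, in both cases $|x_j-b|\le y_1$ for all $j\le K$.

Taking imaginary parts in (4.5) at $b+iy_1$, we get
$$\sum_{j\le K}\rho_j\le Cy_1^{3/2}N^{-1/2}=CN^{9\kappa/8}.$$
Taking them at $b+iy_2$, and using $A=O(1/N)$, we then get
$$\sum_{j>K}\frac{\rho_j}{|x_j-b-iy_2|^2}\ge c(Ny_2)^{-1/2}-\frac{CN^{9\kappa/8}}{y_2^2}-\frac CN\ge c'N^{-2/3-\kappa/2}.$$
For $a\le K$ we have $|x_j-\nu_a|\le3|x_j-b-iy_2|$. Consequently, w.o.p. and for all $r$,
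$$\sum_{j\le K}P_{ja}\le1-c\,g_a^2N^{-2/3-\kappa/2},\qquad a\le K.\tag{4.7}$$

*Conclusion.* The last term in (4.4) is at most $N^{2\kappa-3/8}$ in absolute value, w.o.p. Put
$$m_t=N^{1/3-3\kappa/10}+tN^{2\kappa-3/8},\qquad v_a(t)=(|u_a(t)|-m_t)_+\quad(a\le K).$$
W.o.p. $|u_a(t)|\le m_0$ for $K<a\le K_1$. Integrating (4.4) therefore gives
$$v_j(t+1)\le\sum_{a\le K}v_a(t)\int_0^1P_{ja}\,dr .$$
Sum over $j\le K$, use (4.7), and recall that $g(t)$ is independent of $v(t)$. All variables have polynomially bounded moments, so for every $D$,
$$\mathbb E\|v(t+1)\|_1\le\big(1-cN^{-2/3-\kappa/2}\big)\mathbb E\|v(t)\|_1+O(N^{-D}).$$
Since $\tau N^{-2/3-\kappa/2}\asymp N^{\kappa/2}$, we obtain $\|v(\tau)\|_1\le1$ w.o.p. Finally $m_\tau+1\le N^{1/3-\kappa/4}$ for large $N$. ∎

Let $\mathcal G_n$ be generated by the columns of index greater than $n$ and by the scalar products of the rows truncated to their first $n$ entries. These $\sigma$-fields decrease with $n$, and $\lambda(p,n)$ is $\mathcal G_n$-measurable for every $p$.

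**Lemma 4.6.** *Fix $x>0$. Uniformly for $(p,n)\in\mathcal S$ with $N\le n<2N$, w.o.p.,*
$$\mathbb P(T_{p,n}>x\mid\mathcal G_{n+\tau})=N^{-I(x)+o(1)},\tag{4.8}$$
*with a deterministic bound on the $o(1)$. In particular $\mathbb P(T_{p,n}>x)=N^{-I(x)+o(1)}$. If also $(p',n)\in\mathcal S$ and $p'\ge p+\tau$, then*
$$\mathbb P(T_{p,n}>x,\ T_{p',n}>x)\le N^{-2I(x)+o(1)}.\tag{4.9}$$

*Proof. Case of deleted columns.* The Gaussian array is invariant under rotations of its first $n+\tau$ columns, and these rotations preserve the generators of $\mathcal G_{n+\tau}$. Given $\mathcal G_{n+\tau}$, the matrix $W_{p,n+\tau}$ is therefore a Haar conjugate of its spectrum. The spectra of its successive principal submatrices form the chain $\mathcal U_0$. This transition rule does not involve the $\sigma_i$.

We compare it with a white model. With $\xi$ and $w_i$ evaluated at $(p,n)$, put
$$\tilde w=\frac{\sum_{i\le p}w_i^3}{\sum_{i\le p}w_i^2},\qquad\tilde p=\Big\lceil\frac{(\sum_{i\le p}w_i^2)^3}{(\sum_{i\le p}w_i^3)^2}\Big\rceil\asymp N,\qquad\tilde\sigma=\frac{\tilde w}{1+\xi\tilde w}.$$
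Take $\tilde p$ rows of variance $\tilde\sigma$, and shift the spectrum by the constant for which $\tilde\psi_n(\xi)=\psi_{p,n}(\xi)$.

The difference $\Delta=\psi_{p,n'}-\tilde\psi_{n'}$ does not depend on $n'$. By construction $\Delta(\xi)=0$ and $\Delta'(\xi),\Delta''(\xi)=O(1)$, while $\Delta'''=O(N)$ near $\xi$. For $n\le n'\le n+\tau$, both minimizers lie within $O(\tau/N)$ of $\xi$. Thus the edge parameters at $n'$ satisfy
$$b-\tilde b=O(\tau^3/N^2),\qquad\xi-\tilde\xi=O(\tau^2/N^2),\qquad\beta/\tilde\beta-1=O(\tau/N),$$
and (4.1) holds.

Start $\mu$ from an independent spectrum of this shifted white model with $n+\tau$ columns, and drive both chains with the same vectors. Then $\mu(\tau)$ is independent of $\lambda(0)$. By Lemma 4.5, the two final values of $T$ differ by $o(1)$ w.o.p. By Markov's inequality, for $\lambda(0)$ outside a set of negligible probability, this also holds conditionally on $\lambda(0)$. Lemma 4.4 and the continuity of $I$ give (4.8).

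*Case of added rows.* At fixed $n$, adding row $i$ applies $\mathcal U_{1/\sigma_i}$. The vector $g$ consists of the coordinates of that row in the current eigenbasis, so it is standard Gaussian and independent of the preceding rows. Assumption 2.2 gives $1/\sigma_i\ge\xi+c$.

Start $\mu$ at row $p'-\tau$ from an independent copy of the spectrum. Its final value has the law of $\lambda(p',n)$ and is independent of the first $p$ rows. Lemma 4.5 yields
$$\mathbb P(T_{p,n}>x,\ T_{p',n}>x)\le\mathbb P(T_{p,n}>x)\,\mathbb P(T_{p',n}>x-o(1))+O(N^{-D}),$$
which proves (4.9). ∎

### 4.3. The envelopes

*Proof of Theorem 4.1.*

*Upper bound.* Let $I(x)>\theta/3$, and choose $\omega$ so small that $I(x)>\theta(1/3+5\omega)$. For $N\le n<2N$, the set $\mathcal I$ meets $O((N/h)^\theta)$ cells of side $h$. For a path this follows from monotonicity. Choose one point of $\mathcal I$ in each of these cells.

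By Lemma 4.6, the probability that $T>x$ at some chosen point is at most $N^{\theta(1/3+5\omega)-I(x)+o(1)}$. This is summable over dyadic $N$. By Lemma 3.3, $T$ varies by $o(1)$ within each cell, w.o.p. Hence $\limsup T\le x$ almost surely.

*Lower bound.* Let $I(x)<\theta/3$, and choose $\kappa$ so small that $I(x)<\theta(1/3-\kappa)$. Put $n_k=N+k\tau$, for $0\le k\le cN/\tau$ with $c$ small. We define $\mathcal G_{n_k}$-measurable counts $Z_k$ and study
$$\pi_k=\mathbb P(Z_k\ge1\mid\mathcal G_{n_{k+1}}).$$

*Case of a path.* Let $Z_k$ be the indicator of $\{T_{p_{n_k},n_k}>x\}$. By (4.8), w.o.p.,
$$\sum_k\pi_k=N^{1/3-\kappa-I(x)+o(1)}\to\infty .$$

*Case of the sector.* We may assume that $I(x)>1/3$. Choose $\asymp N/\tau$ dimensions $p_l$, spaced by $\tau$, such that all $(p_l,n_k)$ lie in $\mathcal S$. Let $Z_k=\#\{l:T_{p_l,n_k}>x\}$. By (4.8), w.o.p., and by (4.9),
$$\sum_k\mathbb E[Z_k\mid\mathcal G_{n_{k+1}}]=N^{2/3-2\kappa-I(x)+o(1)},\qquad\mathbb E\sum_kZ_k(Z_k-1)\le N^{1-3\kappa-2I(x)+o(1)}.$$
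The first quantity tends to infinity, and the second is smaller by a power of $N$. Since $\mathbf 1_{Z\ge1}\ge Z-Z(Z-1)$, Markov's inequality shows that $\sum_k\pi_k\to\infty$ in probability.

*Conclusion.* Condition successively in the order of decreasing $n_k$ and use $(1-\pi)e^\pi\le1$. This gives
$$\mathbb E\prod_k\big(\mathbf 1_{Z_k=0}\,e^{\pi_k}\big)\le1 .$$
In both cases, the probability that all $Z_k$ vanish therefore tends to zero as $N\to\infty$. So almost surely $T>x$ at infinitely many points of $\mathcal I$. ∎

## 5. Case of Simple Spikes with Unknown Noise Variances

Let $\delta_j=\hat\lambda_j-\hat\lambda_{j+1}$. For a threshold $d_{p,n}$, the gap estimator is
$$\hat q_{p,n}=\min\{j\ge0:\delta_{j+1}<d_{p,n}\}.$$
This is the rule analysed in [18], with $d_{p,n}=nd_n$. A preliminary bound larger than $q_0$ on its value would change nothing below. To estimate the scale, put $k=\lceil n^{1/4}\rceil$ and
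$$\hat\beta=\frac{\hat\lambda_k-\hat\lambda_{2k}}{(2^{2/3}-1)(3\pi k/2)^{2/3}}.$$

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal I$ be a path ($\theta=1$) or the sector ($\theta=2$). If $q_0\ge1$, assume that $\alpha_1>\dots>\alpha_{q_0}$ and $\liminf\alpha_{q_0}\xi_{p,n}>1$ along $\mathcal I$. Put $C_*=(\theta/2)^{2/3}$. The following statements hold almost surely, for deterministic or data-dependent thresholds with $d_{p,n}/n\to0$.*

1. *Theorem 4.1 remains true with $\hat\lambda_{q_0+j}$ in place of $\lambda_j$.*
2. *If $\liminf d_{p,n}/(\beta(\log n)^{2/3})>C_*$, then $\hat q_{p,n}=q_0$ at all but finitely many points of $\mathcal I$.*
3. *If $\limsup d_{p,n}/(\beta(\log n)^{2/3})<C_*$, then $\hat q_{p,n}>q_0$ at infinitely many points of $\mathcal I$.*
4. *$\hat\beta/\beta\to1$. Hence the threshold $C\hat\beta(\log n)^{2/3}$ is strongly consistent for $C>C_*$, and is not for $C<C_*$.*

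We need a version of eigenvalue sticking, a phenomenon established in [7, 8]. The short proof is included.

**Lemma 5.2.** *Under these hypotheses, $\hat\lambda_{q_0+j}-\lambda_j\prec N^{1/4}$ for fixed $j$. Moreover $\delta_1,\dots,\delta_{q_0}\ge cN$ w.o.p.*

*Proof.* Let $Y_0$ contain the $q_0$ spike rows. The nonzero $\hat\lambda_j$ are the nonzero eigenvalues of $W+Y_0^T\Sigma_{q_0}Y_0$. Interlacing gives $\hat\lambda_{q_0+j}\le\lambda_j\le\hat\lambda_j$. For $x>0$ outside the spectrum of $W$, the inertia formula for Schur complements gives
$$\#\{\hat\lambda_j>x\}=\#\{\lambda_j>x\}+n_-\big(\Sigma_{q_0}^{-1}+Y_0(W-x)^{-1}Y_0^T\big),\tag{5.1}$$
where $n_-$ counts negative eigenvalues.

Only $O_\prec(1)$ noise eigenvalues lie within $N^{1/3}$ of $\lambda_j$. We can thus choose $x\in[\lambda_j-N^{1/4+\varepsilon},\lambda_j)$, as a function of $W$, at distance at least $N^{1/4}$ from its spectrum. Comparison with $s(x+iN^{1/4})$ gives $s(x)+\xi\prec N^{-1/4}$ and $\|(W-x)^{-1}\|_{HS}\prec N^{-1/4}$. By (2.3), the matrix in (5.1) is $\Sigma_{q_0}^{-1}-\xi I+o(1)$, which is negative definite. Hence $\hat\lambda_{q_0+j}>x$, and the first claim follows.

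Next take $x=\psi(u)$ with $c\le u\le\xi-c$. Then $x\ge b+c'N$, and the matrix in (5.1) is $\Sigma_{q_0}^{-1}-uI+o(1)$ w.o.p. Choosing $u$ on either side of $1/\alpha_l$ shows that $\hat\lambda_l$ is within $\varepsilon N$ of $\psi(1/\alpha_l)$ w.o.p., for $l\le q_0$ and any fixed $\varepsilon>0$. Since $\psi'(\xi)=0$ and $\psi''\ge cN$ on $(0,\xi]$, these locations are separated from one another and from $b$ by at least $cN$. ∎

*Proof of Theorem 5.1.* Statement 1 follows from Lemma 5.2, because $N^{1/4}$ is smaller than $\beta$ by a power of $N$. Almost surely, the first $q_0$ gaps eventually exceed $d_{p,n}$. From then on, $\hat q=q_0$ if $\delta_{q_0+1}<d_{p,n}$, and $\hat q>q_0$ otherwise. This gives statements 2 and 3.

Finally $\lambda_k\le\hat\lambda_k\le\lambda_{k-q_0}$, and likewise at $2k$. Proposition 2.3(3) and (2.2) then give $\hat\beta/\beta\to1$. ∎

Consider now the setting of [18], with unit noise variance, $p_n$ nondecreasing and $p_n/n\to c$. The condition on the spikes becomes $\alpha_{q_0}>1+\sqrt c$. For the eigenvalues of $\mathsf S_{p_n,n}$, the critical threshold is
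$$d_n=(1+\sqrt c)(1+c^{-1/2})^{1/3}\Big(\frac{\log n}{2n}\Big)^{2/3}.$$
A threshold of order $n^{-2/3}\sqrt{\log\log n}$, as chosen in [18], therefore overestimates $q_0$ infinitely often with probability one. Its consistency in probability is unaffected.

## 6. Comparison with Related Results

Paquette and Zeitouni [17] and Baslingker, Basu, Bhattacharjee and Krishnapur [6] established the law of fractional logarithm for GUE minors. It was extended to Wigner minors in [3], to Gaussian corner processes of every index in [4], and to complex white covariance matrices along a path in [21]. To our knowledge, real covariance matrices, unequal variances, gaps and two-parameter envelopes had not been treated. Our Borel–Cantelli scheme follows these papers, and the use of martingales for short increments comes from [3].

For a single matrix with a general population, Tracy–Widom universality is known from [10, 13, 15], with a rate in Schnelli and Xu [20]. Yang [21] compares with the Gaussian case the law of one count of excursions along a path. Theorem 3.1 instead couples the entire two-parameter family, so it transfers any almost sure property that is stable under its error.

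The proof of Theorem 3.1 combines Lindeberg replacement [9], Gaussian smoothing in the manner of Yurinskii [22], and smoothed eigenvalue counts as in [11]. The column sign argument plays the role of the unmatched-index expansions in [20, 21].

Restarting a secular equation with the same innovations is the idea of Bao and Xu [4]. Lemma 4.5 replaces their supremum norm contraction by a loss of $\ell^1$ mass, and it allows the two chains to have different limiting spectra. Applied backwards in $n$, it gives both the tails and the decorrelation for unequal noise variances.

## 7. Extensions Left Open

The exponent $1/200$ is not claimed to be optimal, and Theorem 5.1 does not decide thresholds asymptotic to the critical one. Equal spikes are not covered. The noise covariance must be diagonal in the coordinates of the independent entries. In particular, Lemmas 3.3 and 4.6 use the independence of each new row from the preceding ones, and would need new arguments for serially correlated variables.
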